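# A Short Proof of Near-Optimal Regret for Online Shortest Paths in Directed Acyclic Graphs with Bandit Feedback Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online shortest paths in a directed acyclic graph (DAG) $G=(V,E)$, where the learner sees only the total loss of its chosen path and the adversary is adaptive. Let $\mathcal X$ be the set of source-to-sink paths. Maiti, Fan, Jamieson, Ratliff and Farina (2025) gave an efficient algorithm with regret $\tilde{\mathcal O}(\sqrt{|E|T\log(|\mathcal X|/\delta)})$ over $T$ rounds with probability at least $1-\delta$. We give a short, self-contained proof of their theorem, with the explicit bound $12\sqrt{|E|T\ln(|\mathcal X|^2/\delta)}$. The algorithm runs exponential weights on the original graph and takes $\mathcal O(|E|)$ operations per round. The analysis consists of a telescoping identity, a greedy construction of an exploration flow, and one potential function.

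## 1 Introduction

In an adversarial bandit problem, a learner repeatedly picks an arm from a set $\mathcal X$ and observes the loss of that arm alone. Its regret is its total loss minus that of the best arm in hindsight. When the adversary reacts to past play, the best arm is itself random, so one asks for bounds that hold with high probability. For unstructured arms, Auer et al. [2] obtained such a bound with EXP3.P.

Awerbuch and Kleinberg [3] studied the case in which the arms are the paths of a DAG and losses add along edges. This is a linear bandit problem of dimension $|E|$, possibly with exponentially many arms. For general finite arm sets, Bubeck et al. [6] obtained pseudo-regret $\mathcal O(\sqrt{|E|T\log|\mathcal X|})$, and Zimmert and Lattimore [17] reached the same rate with high probability. Implemented directly, both algorithms store one weight per path.

Maiti et al. [14, Theorem 7] were the first to attain the high-probability rate efficiently, up to factors logarithmic in $|E|$. To our knowledge, theirs is the only earlier proof for general DAGs. It has three stages:

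1. For graphs whose paths all have length $K$, they analyze follow-the-regularized-leader with Tsallis entropy and implicit exploration [15]. Four concentration events yield regret $\mathcal O(\sqrt{K|E|T\log(|E|/\delta)})$.
2. They append auxiliary coordinates to handle unequal path lengths.
3. They use a centroid decomposition of a spanning tree to build an equivalent graph with $K=\mathcal O(\log|\mathcal X|)$.

This leads to the following question:

> *Is there a direct proof, on the given graph, in which the lengths of the paths play no role?*

### 1.1 Contributions and Techniques

We give such a proof (Theorem 4). It uses none of the three stages and no convex programming, and its only tail bound is Markov's inequality. It also removes the hidden logarithmic factors.

| Reference | Regret | Efficient | Adaptive & high-prob. |
|---|---|---|---|
| Bubeck et al. [6] | $\mathcal O(\sqrt{\lvert E\rvert T\log\lvert\mathcal X\rvert})$ | no | no |
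| Hazan and Karnin [9] | $\tilde{\mathcal O}(\sqrt{\lvert E\rvert T\log\lvert\mathcal X\rvert})$ | yes | no |
| Zimmert and Lattimore [17] | $\mathcal O(\sqrt{\lvert E\rvert T\log(\lvert\mathcal X\rvert/\delta)})$ | no | yes |
| Maiti et al. [14] | $\tilde{\mathcal O}(\sqrt{\lvert E\rvert T\log(\lvert\mathcal X\rvert/\delta)})$ | one convex program per round | yes |
| **Theorem 4** | $12\sqrt{\lvert E\rvert T\ln(\lvert\mathcal X\rvert^2/\delta)}$ | $\mathcal O(\lvert E\rvert)$ operations per round | yes |

*Table 1: Guarantees for online shortest paths with bandit feedback.*

Exponential weights achieves high-probability bounds when each arm receives a bonus proportional to the second moment of its loss estimate [2, 5, 17]. In linear bandits this bonus is a quadratic function of the arm, which in general prevents the weights from factoring over edges.

Our main observation is that this obstacle disappears when the path is drawn by a random walk with edge marginals $\mathbf q$. The estimate for an *entire path* $\mathbf x$ then has second moment at most $\sum_{e\in\mathbf x}1/\mathbf q[e]$. This bound is additive over edges and carries no extra factor for the length of the path, so it can serve as the bonus. We then track the single potential $\exp(\eta R_t(\mathbf x))/p_{t+1}(\mathbf x)$, where $R_t(\mathbf x)$ is the regret against $\mathbf x$ and $p_{t+1}(\mathbf x)$ is its normalized weight.

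Several ingredients come from earlier work, although we prove everything that we use:

- The loss estimator is due to Maiti et al. [14]. We use the centered form of Ito et al. [10], who bound its second moment one coordinate at a time. Lemma 1(b) is the unbiasedness argument of these two papers.
- A bonus proportional to $1/\mathbf q[e]$ on each edge was used by György et al. [8] when individual edge losses are observed.
- Replacing the quadratic bonus by an affine upper bound is the approach of Bacchiocchi et al. [4] for $m$-sets. This is the closest work in method.
- The one-step ratio of our potential is closely related to the high-probability exploration-by-optimization objective of Foster et al. [7].

Appendix A gives further attributions.

## 2 Preliminaries

Let $G=(V,E)$ be a DAG with source $v_{\mathsf s}$ and sink $v_{\mathsf t}\ne v_{\mathsf s}$. After deleting unusable vertices and edges, each remaining one lies on a path from $v_{\mathsf s}$ to $v_{\mathsf t}$. Put $d:=|E|$, and let $\mathcal X\subseteq\{0,1\}^E$ consist of the indicator vectors of these paths.

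In round $t=1,\dots,T$, the adversary picks $\mathbf y_t\in\mathbb R^E$, while the learner picks $\mathbf x_t\in\mathcal X$ and then observes $\ell_t:=\langle\mathbf x_t,\mathbf y_t\rangle$. The vector $\mathbf y_t$ may depend on the algorithm and on all earlier rounds, but not on the learner's random draw in round $t$. Define

$$R_t(\mathbf x):=\sum_{\tau=1}^t\langle\mathbf x_\tau-\mathbf x,\mathbf y_\tau\rangle,\qquad \mathrm{Regret}(T):=\max_{\mathbf x\in\mathcal X}R_T(\mathbf x).$$

As in [14], the learner knows $T$ and the failure probability $\delta$, and only the losses of whole paths are restricted.

**Assumption 1.** $|\langle\mathbf x,\mathbf y_t\rangle|\le1$ for all $\mathbf x\in\mathcal X$ and all $t$.

For $\mathbf z\in\mathbb R^E$ and a vertex $u\ne v_{\mathsf t}$, let $\mathbf z[u]$ be the sum of $\mathbf z[e]$ over the edges $e$ leaving $u$. If $\mathbf z$ is a path, $\mathbf z[u]$ indicates whether it visits $u$. A *flow* is a point $\mathbf q$ of the convex hull of $\mathcal X$. It satisfies $\mathbf q[v_{\mathsf s}]=1$, and at every internal vertex $u$ the incoming coordinates sum to $\mathbf q[u]$.

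A flow is *positive* if all its coordinates are positive. The *walk of* a positive flow $\mathbf q$ starts at $v_{\mathsf s}$ and leaves each vertex $u\neq v_{\mathsf t}$ that it reaches along the outgoing edge $e$ with probability $\mathbf q[e]/\mathbf q[u]$. By induction in topological order, it visits $u$ with probability $\mathbf q[u]$ and uses $e$ with probability $\mathbf q[e]$. Its mean is therefore $\mathbf q$.

**General notations.** We write $\mathbb E_t$ for expectation conditional on the first $t-1$ rounds and on $\mathbf y_t$. Running times count arithmetic operations, exponentials and random draws. Appendix B shows that finite precision suffices. Since $\exp(w)\le1+w+w^2$ for $|w|\le1$, every random variable $W$ with $|W|\le 1$ satisfies

$$\mathbb E[\exp(W)]\le\exp\big(\mathbb E[W]+\mathbb E[W^2]\big).\tag{1}$$

## 3 Algorithm for Online Shortest Paths in DAGs

Section 3.1 computes the moments of the loss estimator, and Section 3.2 constructs the exploration flow. Section 3.3 states the algorithm and bounds its regret.

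### 3.1 The Loss Estimator Along a Path

For a positive flow $\mathbf q$ and $\mathbf x,\mathbf z\in\mathbb R^E$, define

$$S_{\mathbf q}(\mathbf x,\mathbf z):=\sum_{e=(u,v)\in E}\mathbf x[e]\left(\frac{\mathbf z[e]}{\mathbf q[e]}-\frac{\mathbf z[u]}{\mathbf q[u]}\right),\qquad B_{\mathbf q}(\mathbf x):=\sum_{e\in E}\frac{\mathbf x[e]}{\mathbf q[e]}.$$

The function $S_{\mathbf q}$ is linear in each argument, and $S_{\mathbf q}(\mathbf x,\mathbf q)=0$. The next lemma shows that multiplying it by the observed loss estimates the loss of $\mathbf x$, up to a shift common to all paths.

**Lemma 1.** *Let $\mathbf q$ be a positive flow, let $\mathbf z$ be its walk, and let $\mathbf x\in\mathcal X$. Then:*

*(a) $|S_{\mathbf q}(\mathbf x,\mathbf x')|\le B_{\mathbf q}(\mathbf x)$ for every $\mathbf x'\in\mathcal X$;*

*(b) $\mathbb E[\langle\mathbf z,\mathbf y\rangle\,S_{\mathbf q}(\mathbf x,\mathbf z)]=\langle\mathbf x-\mathbf q,\mathbf y\rangle$ for every $\mathbf y\in\mathbb R^E$;*

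*(c) $\mathbb E[S_{\mathbf q}(\mathbf x,\mathbf z)]=0$ and $\mathbb E[S_{\mathbf q}(\mathbf x,\mathbf z)^2]\le B_{\mathbf q}(\mathbf x)$.*

*Proof.* (a) For $e=(u,v)$ we have $\mathbf q[u]\ge\mathbf q[e]$, so both ratios in the term for $e$ lie in $[0,1/\mathbf q[e]]$.

(b) Give the edges weights $\mathbf y$. Conditional on the walk visiting $u$, let $a(u)$ and $h(u)$ be its expected weights before and after $u$. By the Markov property, for $e=(u,v)$,

$$\mathbb E\big[\langle\mathbf z,\mathbf y\rangle\mid\mathbf z[e]=1\big]=a(u)+\mathbf y[e]+h(v),\qquad \mathbb E\big[\langle\mathbf z,\mathbf y\rangle\mid\mathbf z[u]=1\big]=a(u)+h(u).$$

Each edge $e$ of $\mathbf x$ contributes the difference of these two quantities, $\mathbf y[e]+h(v)-h(u)$. The sum along $\mathbf x$ telescopes to $\langle\mathbf x,\mathbf y\rangle+h(v_{\mathsf t})-h(v_{\mathsf s})$. Finally, $h(v_{\mathsf t})=0$ and $h(v_{\mathsf s})=\langle\mathbf q,\mathbf y\rangle$.

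(c) By linearity, the mean is $S_{\mathbf q}(\mathbf x,\mathbf q)=0$. Now apply (b) to the vector $\mathbf y$ that represents the linear function $S_{\mathbf q}(\mathbf x,\cdot)$, and then use (a):

$$\mathbb E[S_{\mathbf q}(\mathbf x,\mathbf z)^2]=S_{\mathbf q}(\mathbf x,\mathbf x)-S_{\mathbf q}(\mathbf x,\mathbf q)=S_{\mathbf q}(\mathbf x,\mathbf x)\le B_{\mathbf q}(\mathbf x).\qquad\square$$

### 3.2 Constructing an Exploration Flow

To keep the estimates bounded, we will mix in a flow for which $B$ is small on every path.

**Lemma 2.** *A positive flow $\boldsymbol\mu$ with $B_{\boldsymbol\mu}(\mathbf x)\le2d$ for all $\mathbf x\in\mathcal X$ can be computed in $\mathcal O(d^2\log(2d))$ operations.*

*Proof.* Choose one path through each edge, and let $\boldsymbol\mu$ be the average of these $d$ paths. While some $\mathbf x\in\mathcal X$ has $B_{\boldsymbol\mu}(\mathbf x)>2d$, replace $\boldsymbol\mu$ by the flow $(d\boldsymbol\mu+\mathbf x)/(d+1)$. Each test is a longest-path computation in a DAG and takes $\mathcal O(d)$ operations. Each replacement multiplies $\prod_e\boldsymbol\mu[e]$ by

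$$\Big(1+\frac1d\Big)^{-d}\prod_{e\in E}\Big(1+\frac{\mathbf x[e]}{d\,\boldsymbol\mu[e]}\Big)\ \ge\ \frac{1+B_{\boldsymbol\mu}(\mathbf x)/d}{\exp(1)}\ >\ \frac3{\exp(1)}\ >\ 1.1.$$

The product starts at $d^{-d}$ or more and never exceeds $1$. Hence there are at most $11\,d\ln d$ replacements. $\square$

### 3.3 Achieving a Regret Upper Bound of $\mathcal O(\sqrt{|E|T\log(|\mathcal X|/\delta)})$

> **Algorithm 1: Exponential weights with edge bonuses**
>
> Given $0<\eta\le1/(10d)$, set $\gamma:=5\eta d\le 1/2$ and $\boldsymbol\theta_1:=\mathbf 0\in\mathbb R^E$. Compute $\boldsymbol\mu$ by Lemma 2. For $t=1,\dots,T$:
>
> 1. Compute the mean $\bar{\mathbf x}_t$ of the distribution $p_t(\mathbf x)\propto\exp(-\langle\mathbf x,\boldsymbol\theta_t\rangle)$ on $\mathcal X$.
> 2. Draw $\mathbf x_t$ as the walk of $\mathbf q_t:=(1-\gamma)\bar{\mathbf x}_t+\gamma\boldsymbol\mu$, and observe $\ell_t$.
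> 3. Set $\boldsymbol\theta_{t+1}:=\boldsymbol\theta_t+\mathbf g_t$, where for each edge $e=(u,v)$,
>
> $$\mathbf g_t[e]:=\eta\,\ell_t\left(\frac{\mathbf x_t[e]}{\mathbf q_t[e]}-\frac{\mathbf x_t[u]}{\mathbf q_t[u]}\right)-\frac{2\eta^2}{\mathbf q_t[e]}.$$

Step 2 mixes the two flows first and then runs a single walk, so Lemma 1 applies to $\mathbf x_t$.

Step 1 is the usual dynamic program [16]. Put $w[e]:=\exp(-\boldsymbol\theta_t[e])$ and $\alpha(v_{\mathsf s})=\beta(v_{\mathsf t}):=1$. At the remaining vertices, compute

$$\alpha(v):=\sum_{e=(u,v)\in E}\alpha(u)\,w[e],\qquad\beta(u):=\sum_{e=(u,v)\in E}w[e]\,\beta(v).$$

These sum the products of $w$ over the paths from $v_{\mathsf s}$ to $v$ and from $u$ to $v_{\mathsf t}$, respectively. Hence $\bar{\mathbf x}_t[e]=\alpha(u)w[e]\beta(v)/\beta(v_{\mathsf s})$ for $e=(u,v)$, and a round takes $\mathcal O(d)$ operations. Taking $w\equiv1$ also computes $|\mathcal X|=\beta(v_{\mathsf s})$.

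For the analysis, abbreviate $S_t(\mathbf x):=S_{\mathbf q_t}(\mathbf x,\mathbf x_t)$ and $B_t:=B_{\mathbf q_t}$, so that

$$\langle\mathbf x,\mathbf g_t\rangle=\eta\,\ell_tS_t(\mathbf x)-2\eta^2B_t(\mathbf x).$$

The mixing step guarantees

$$\eta B_t(\mathbf x)\le\tfrac25\ \ \text{for all }\mathbf x\in\mathcal X,\qquad B_t(\bar{\mathbf x}_t)\le2d,\qquad\langle\mathbf q_t-\bar{\mathbf x}_t,\mathbf y_t\rangle\le10\eta d.\tag{2}$$

The first bound follows from $\mathbf q_t\ge\gamma\boldsymbol\mu$ and Lemma 2, and the second from $\mathbf q_t\ge\bar{\mathbf x}_t/2$. The third follows from $\mathbf q_t-\bar{\mathbf x}_t=\gamma(\boldsymbol\mu-\bar{\mathbf x}_t)$ and Assumption 1.

**Lemma 3.** *For $\mathbf x\in\mathcal X$, let $\Phi_t(\mathbf x):=\exp(\eta R_t(\mathbf x))/p_{t+1}(\mathbf x)$. Then, for $t=1,\dots,T$,*

$$\mathbb E_t[\Phi_t(\mathbf x)]\le\exp(36\eta^2d)\,\Phi_{t-1}(\mathbf x).$$

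*Proof.* The update gives $p_t(\mathbf x)/p_{t+1}(\mathbf x)=\sum_{\mathbf x'\in\mathcal X}p_t(\mathbf x')\exp(\langle\mathbf x-\mathbf x',\mathbf g_t\rangle)$. Also $R_t(\mathbf x)-R_{t-1}(\mathbf x)=\ell_t-\langle\mathbf x,\mathbf y_t\rangle$. Therefore

$$\frac{\Phi_t(\mathbf x)}{\Phi_{t-1}(\mathbf x)}=\sum_{\mathbf x'\in\mathcal X}p_t(\mathbf x')\exp\Big(W(\mathbf x')-\eta\langle\mathbf x,\mathbf y_t\rangle-2\eta^2B_t(\mathbf x)+2\eta^2B_t(\mathbf x')\Big),\tag{3}$$

where $W(\mathbf x'):=\eta\,\ell_t\big(1+S_t(\mathbf x)-S_t(\mathbf x')\big)$ is the only term that depends on the draw $\mathbf x_t$.

We first average over $\mathbf x_t$ with $\mathbf x'$ fixed. Lemma 1(a) and (2) give $|W(\mathbf x')|\le\eta+\frac45\le1$. Lemma 1(b) and $\mathbb E_t[\ell_t]=\langle\mathbf q_t,\mathbf y_t\rangle$ give

$$\mathbb E_t[W(\mathbf x')]=\eta\langle\mathbf q_t+\mathbf x-\mathbf x',\mathbf y_t\rangle.$$

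Lemma 1(c) and $|\ell_t|\le1$ give

$$\mathbb E_t[W(\mathbf x')^2]\le\eta^2\Big(1+\mathbb E_t\big[(S_t(\mathbf x)-S_t(\mathbf x'))^2\big]\Big)\le\eta^2\big(1+2B_t(\mathbf x)+2B_t(\mathbf x')\big).$$

When we apply (1) to $W(\mathbf x')$ in (3), every term involving $\mathbf x$ cancels:

$$\frac{\mathbb E_t[\Phi_t(\mathbf x)]}{\Phi_{t-1}(\mathbf x)}\le\sum_{\mathbf x'\in\mathcal X}p_t(\mathbf x')\exp(U(\mathbf x')),\qquad U(\mathbf x'):=\eta\langle\mathbf q_t-\mathbf x',\mathbf y_t\rangle+\eta^2+4\eta^2B_t(\mathbf x').$$

We next average over $\mathbf x'\sim p_t$. Assumption 1 and (2) give $|U(\mathbf x')|\le2\eta+\eta^2+\frac85\eta\le4\eta\le1$. Since $U$ is affine, its mean is $U(\bar{\mathbf x}_t)$, and by (2),

$$U(\bar{\mathbf x}_t)\le10\eta^2d+\eta^2+8\eta^2d\le19\eta^2d.$$

A second application of (1) bounds the sum by $\exp(19\eta^2d+16\eta^2)\le\exp(36\eta^2d)$. $\square$

The main theorem now follows from Markov's inequality.

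**Theorem 4.** *For every DAG $G$, horizon $T$ and $\delta\in(0,1)$, there is an algorithm that, against any adaptive adversary satisfying Assumption 1, has*

$$\mathrm{Regret}(T)\le12\sqrt{|E|\,T\ln(|\mathcal X|^2/\delta)}\le17\sqrt{|E|\,T\ln(|\mathcal X|/\delta)}$$

*with probability at least $1-\delta$. It uses $\mathcal O(|E|^2\log(2|E|))$ operations for preprocessing and $\mathcal O(|E|)$ operations per round.*

*Proof.* Let $L:=\ln(|\mathcal X|^2/\delta)$ and $\eta:=\sqrt{L/(36dT)}$. If $\eta>1/(10d)$, then $12\sqrt{dTL}=72\eta dT>2T$, so playing any fixed path meets the bound.

Otherwise, run Algorithm 1, whose running time was established above. Since $p_{T+1}(\mathbf x)\le1$ and $\Phi_0(\mathbf x)=|\mathcal X|$, iterating Lemma 3 yields

$$\mathbb E\big[\exp(\eta\,\mathrm{Regret}(T))\big]\le\sum_{\mathbf x\in\mathcal X}\mathbb E[\Phi_T(\mathbf x)]\le|\mathcal X|^2\exp(36\eta^2dT).$$

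By Markov's inequality, with probability at least $1-\delta$,

$$\mathrm{Regret}(T)\le\frac L\eta+36\eta dT=12\sqrt{dTL}.\qquad\square$$

## 4 Applications

Maiti et al. [14] encode several decision sets as paths in a DAG, and Theorem 4 applies to those encodings unchanged. Two examples follow.

- *Hypercube.* Their graph for $\{0,1\}^n$ has $3n$ edges and $2^n$ paths. The regret is $\mathcal O(\sqrt{nT(n+\log(1/\delta))})$, with $\mathcal O(n)$ operations per round.
- *Extensive-form games.* For a game with terminal nodes $\mathcal Z$ and $N$ reduced pure strategies, their graph has $\mathcal O(|\mathcal Z|)$ edges and $N$ paths. The regret is $\mathcal O(\sqrt{|\mathcal Z|T\log(N/\delta)})$, with $\mathcal O(|\mathcal Z|)$ operations per round.

Their sharper bound for multi-task bandits and their lower bounds are separate from their main theorem, and we do not reprove them.

## 5 Conclusion and Future Work

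When paths are sampled by a random walk, the second moment of a path's loss estimate has a bound that adds over edges. This makes exponential weights with a bonus efficient on every DAG, and one potential function then proves the theorem of Maiti et al. without extra logarithmic factors.

Unlike their algorithm, Algorithm 1 mixes in a fixed exploration flow. Can this step be dropped while keeping the analysis equally short? It would also be useful to know which other combinatorial sets admit an additive second-moment bound.

## Appendix A: Related Works

**Computationally efficient algorithms.** Abernethy et al. [1] and Hazan and Karnin [9] give efficient algorithms with $\sqrt T$ pseudo-regret. On convex sets, Lee et al. [13] and Zimmert and Lattimore [17] give efficient high-probability algorithms, at the price of a larger power of the dimension. The $m$-set algorithm of Bacchiocchi et al. [4] derives its affine bonus from a covariance inequality for weighted $m$-set distributions. It keeps the bonus bounded through an approximate KL projection in each round. For paths, Lemmas 1 and 2 play these two roles. On $m$-sets themselves, the bound of [4] is sharper than what the DAG encoding gives.

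**Exploration.** The flow in Lemma 2 is an approximate analytic center of the flow polytope, and it takes the place of a Kiefer–Wolfowitz design [12]. Its construction adapts the classical Frank–Wolfe iteration for optimal design, as analyzed by Khachiyan [11], with the product of the edge flows in place of a determinant.

## Appendix B: Omitted Details on Finite Precision

We check that Theorem 4 does not depend on exact real arithmetic. Assume $|\mathcal X|\ge2$, since otherwise the regret is zero. Then $1/\eta\le6\sqrt{dT}$. Lemma 2 can be carried out exactly in polynomial time, because after $k$ replacements all coordinates have common denominator $d(d+1)^k$.

Define $p_t$ exactly from the stored vector $\boldsymbol\theta_t$, and allow two errors in each round:

1. The walk uses rounded transition probabilities, under which each path has $1\pm\eta/10$ times its intended probability. From here on, $\mathbf q_t$ denotes the flow of this rounded walk, including in the definition of $\mathbf g_t$.
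2. The increment added to $\boldsymbol\theta_t$ differs from $\mathbf g_t$ by at most $\eta^2/2$ in each coordinate.

Lemma 1 applies exactly to the rounded walk. Rounding reduces each edge marginal by at most one percent and changes the expected loss by at most $\eta/10$. Hence (2) holds with right-hand sides $0.41$, $2.03d$ and $10.1\eta d$.

In the proof of Lemma 3, we still have $|W|\le1$ and $|U|\le4\eta$, and the mean of $U$ is at most $19.3\eta^2d$. The second error adds at most $\eta^2d/2$ to each exponent in (3). Since $19.3+16+0.5<36$, Lemma 3 and the regret bound hold unchanged.

It remains to bound the precision needed. Lemma 2 implies $\boldsymbol\mu[e]\ge1/(2d)$, so all edge marginals and transition probabilities are at least $2\eta$. Thus each increment has coordinates of magnitude at most $1$, and $|\boldsymbol\theta_t[e]|\le T$. The values $\alpha$ and $\beta$ therefore lie between $\exp(-dT)$ and $2^d\exp(dT)$.

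These values are computed from positive numbers without subtraction, so their relative error is $\mathcal O(d)$ times the rounding unit. It suffices to obtain dyadic transition probabilities, summing to one at each vertex, with relative error at most $\eta/(20d)$. Storing $\boldsymbol\theta_t$ in fixed point and computing in floating point, with $\mathcal O(\log(dT))$ bits per number, meets both tolerances.
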